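# A Time–Memory Trade-off for Frequency Estimation under Pure Fully Oblivious Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

FODP (Fully Oblivious Differential Privacy) protects the output of a trusted processor together with its memory and instruction traces. Recent FODP algorithms estimate the frequencies of $d$ items among $n$ users with central-model accuracy in nearly linear time. They do so by writing a large array to protected memory. We ask whether a processor can avoid this by re-reading its inputs in an adaptive order and keeping differentially private intermediate results in public memory.

For pure FODP ($\delta=0$, $\varepsilon\le1$), it cannot. Consider an algorithm with read-only inputs, $M$ writable protected bits, and unlimited public memory and computation. Suppose that its mean squared error on each frequency is $O(1/(\varepsilon n)^2)$ and that $\varepsilon^2n$ exceeds a sufficiently large constant. We prove that its expected number $T$ of input reads satisfies
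$$TM=\Omega\big(n\min\{d,\varepsilon^2n\}\big).$$
The bound is unconditional. It is tight up to a logarithmic factor when $M$ is at least logarithmic and either $d\le\varepsilon^2n$ or $\varepsilon$ is constant. The case $\delta>0$ remains open.

## 1 Introduction

DP (Differential Privacy) [1] allows a trusted curator to release every count of a histogram with error $O(1/\varepsilon)$. A TEE (Trusted Execution Environment) can act as this curator on an untrusted server, provided that its side channels are also private. Murakami, Sei, and Eriguchi [2] formalize this requirement as FODP.

They compare two designs. The first updates all $d$ counters for every user and takes time $\tilde O(nd)$. The second, based on the augmented shuffle model [3], stores the inputs with dummies, shuffles them obliviously, and lets the server count. It takes time $\tilde O(n+d)$.

**Memory Issue.** The fast design keeps its whole array hidden from the server, either inside the TEE or in encrypted external memory. Yet it also shows that much of the work can be done in public once the data have been privatized. This suggests a third design. The TEE would keep a few secret registers, re-read the stored inputs as needed, and use public memory for everything else.

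Without privacy, this design needs only $n$ reads, because the inputs can be copied to public memory. Classical time–space lower bounds therefore do not apply to it. Streaming lower bounds do not apply either, because inputs can be revisited in any order. This leads to our question: *how many reads does an accurate FODP algorithm need when its writable protected memory is small?*

### 1.1 Our Approaches

We answer this question for pure FODP. Call an algorithm *$\alpha$-accurate* if the root mean squared error of each frequency is at most $\alpha/(\varepsilon n)$. Central-model accuracy corresponds to constant $\alpha$.

We first show that an accurate transcript shifts the posteriors of many users in a common direction. We call this *alignment*.

We then show that a fast algorithm with little protected memory cannot create alignment. A short list of items is enough to represent the common direction. If the algorithm's secret state is erased periodically, the same list can answer its reads again and again. This gives a predictor of the transcript whose advantage exceeds the information in the list, which is impossible.

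**Our Contributions.** For $\varepsilon$-FODP with $\varepsilon\le1$, read-only inputs, and $\alpha\ge1$, we prove the following:

- If $n\ge16\alpha^2/\varepsilon^2$, every $\alpha$-accurate algorithm satisfies $TM\ge2^{-O(\alpha^4)}\,n\min\{d,\varepsilon^2n\}$ (Theorem 1).
- If $\alpha\varepsilon\le1/9$ and $\min\{d,\varepsilon^2n\}\ge16$, the bound holds with the factor $10^{-5}\alpha^{-2}$ (Theorem 2).
- If $\varepsilon n\ge1$ and $M$ is at least a constant multiple of $\log(nd)$, an $O(1)$-accurate algorithm runs in time $\tilde O(n+n\min\{d,\varepsilon n\}/M)$ (Theorem 3).

Thus, for constant $\alpha$ and $d\le\varepsilon^2n$, the runtime $\tilde O(nd)$ discussed in [2] is optimal up to logarithmic factors when protected memory is polylogarithmic. Nearly linear time requires $\tilde\Omega(d)$ protected bits.

All proofs are in Appendix A.

**Technical Novelty.** Our main new idea is to reuse one short list in every round of a simulation (Lemma 4). We combine it with several known ideas:

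- Cutting a computation into rounds and guessing its state goes back to Borodin and Cook [4].
- Bounded differences were applied to the log-likelihood of a pure DP algorithm in [5].
- Conditioning on random coordinates to obtain a nearly product distribution is known as correlation rounding [6, 7].
- Selecting from a random list by importance weights is minimal random coding [8].

Theorem 3 uses standard components and serves to show tightness.

## 2 Related Work

**Oblivious Algorithms.** Chan *et al.* [9] and Allen *et al.* [10] apply DP to memory access patterns. The latter compute histograms by adding fake records and shuffling, and they note that oblivious sorting is an alternative; see also [11]. These algorithms, like those of [2], write a large encrypted array. Persiano and Yeo [12] prove a logarithmic lower bound on the overhead of differentially private RAMs. Their bound concerns online simulation of arbitrary accesses, whereas ours is a polynomial bound for one offline task.

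**Time–Space Trade-offs.** Sorting and listing unique elements require a time–space product of $\tilde\Omega(n^2)$ [4, 13]. These results assume that the output is write-only. In our model, everything published can be read back for free.

**Memory and Privacy.** Dinur *et al.* [14] separate private from non-private space under cryptographic assumptions. Epasto, Lyu, and Manurangsi [15] give unconditional separations for user-level DP in one-pass streams. With no secret state between reads, our model becomes a form of fully interactive local DP, for which Duchi and Rogers [16] prove lower bounds. We know of no earlier polynomial trade-off that allows secret state, adaptive re-reading, and free public memory together.

## 3 Preliminaries

### 3.1 Basic Notations

Let $x=(x_1,\ldots,x_n)\in[d]^n$ be the database, where $d\ge2$. Let $f_i$ be the relative frequency of item $i$, and let $\hat f_i$ be its estimate. For $B\subseteq[n]$, let $x_B$ be the restriction of $x$ to $B$.

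We write $D(\cdot\|\cdot)$ for KL divergence and $I(\cdot\,;\cdot)$ for mutual information, both in nats. We write $\mathrm{TV}$ for total variation distance. Throughout, $0<\varepsilon\le1$.

### 3.2 FODP and Accuracy

**Definition 1** ($\varepsilon$-FODP [2]). Let the *transcript* $Y$ consist of an algorithm's outputs, memory trace, and instruction trace. Let $p(y|x)$ be the probability of transcript $y$ on database $x$. The algorithm provides *$\varepsilon$-FODP* if
$$p(y|x)\le e^\varepsilon p(y|x')$$
for all $y$ and all $x,x'$ that differ in one entry.

Transcripts range over a countable set, and we consider only those of positive probability. For each of them, $\ln p(y|x)$ is finite and $\varepsilon$-Lipschitz in $x$ under Hamming distance.

**Definition 2** ($\alpha$-accuracy). Let $\alpha\ge1$. An algorithm is *$\alpha$-accurate* if $\mathbb E[(\hat f_i-f_i)^2]\le\alpha^2/(\varepsilon n)^2$ for all $x$ and $i$.

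For example, the basic DP histogram is $\sqrt8$-accurate.

### 3.3 Standard Inequalities

Besides the inequalities of Pinsker and Fano, we use four facts.

- **(F1)** $\ln\mathbb E_P[e^F]\ge\mathbb E_{P'}[F]-D(P'\|P)$ for distributions $P,P'$.
- **(F2)** If $Q(\cdot|w,z)$ is a sub-probability distribution for each $(w,z)$, then
$$\mathbb E\ln\frac{Q(Y|W,Z)}{\Pr[Y|W]}\le I(Y;Z|W).$$
- **(F3)** [17] If $F$ is an $\varepsilon$-Lipschitz function of $m$ independent variables, then $\ln\mathbb E[e^F]\le\mathbb E[F]+m\varepsilon^2/8$.
- **(F4)** [18] If $\nu$ is a product distribution on $m$ coordinates, any distribution $\mu$ can be coupled with $\nu$ at expected Hamming distance at most $\sqrt{mD(\mu\|\nu)/2}$.

(F1) and (F2) follow from the non-negativity of KL divergence.

## 4 FODP with Limited Protected Memory

### 4.1 Assumptions

**System Model.** The database is read-only. An algorithm has a secret state in $\{0,1\}^M$, where $M\ge1$, and a public transcript. It starts by drawing a state and a first public message from a fixed distribution.

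At each later step, the transcript specifies either that the algorithm halts or an address $s\in[n]$ to read. After a read, the algorithm draws a new state and a new public message. Their distribution is an arbitrary function of the transcript, the old state, and $x_s$. The estimate $\hat f$ is a function of the final transcript.

We call this a *$(T,M)$-algorithm* if it makes at most $T$ reads in expectation on every database. Its runtime is at least its number of reads.

**Threat Model.** The adversary is the internal adversary of [2] and sees the whole transcript. Read addresses are public because they belong to the memory trace. They may still depend on secrets, since the algorithm can announce the next address in its message. Everything written to public memory counts as output.

**Remark.** The parameter $M$ counts all writable storage that is hidden between two reads, including encrypted external memory. For the lower bounds, computation and scratch space within a step are free. The algorithm need not shuffle, add dummies, or be unbiased.

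### 4.2 The Trade-off

**Theorem 1.** *There is an absolute constant $c$ such that the following holds. If $n\ge16\alpha^2/\varepsilon^2$, every $\alpha$-accurate $\varepsilon$-FODP $(T,M)$-algorithm satisfies*
$$T\ge2^{-c\alpha^4}\,n\left(1+\frac{\min\{d,\varepsilon^2n\}}{M}\right).$$

Our constant $c$ is very large, so Theorem 1 is an asymptotic statement. For small $\varepsilon$, the dependence on $\alpha$ is polynomial.

**Theorem 2.** *If $\alpha\varepsilon\le1/9$ and $\min\{d,\varepsilon^2n\}\ge16$, every $\alpha$-accurate $\varepsilon$-FODP $(T,M)$-algorithm satisfies*
$$TM\ge\frac{n\min\{d,\varepsilon^2n\}}{10^5\alpha^2}.$$

## 5 Our Lower Bounds

Throughout this section, we fix an $\varepsilon$-FODP $(T,M)$-algorithm. We introduce forgetful executions (Section 5.1), define alignment (Section 5.2), and bound it (Section 5.3).

### 5.1 Forgetful Executions

**Technical Motivation.** A natural approach is to reveal the secret state periodically and analyze the rounds separately. This has two problems. A revealed state, such as a checksum, can destroy privacy. In addition, the inputs read in one round are correlated with the other inputs given the transcript. We avoid both problems by running the algorithm on *different* inputs and using that run to predict the real transcript.

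**Definition.** Fix $B\subseteq[n]$, the inputs outside $B$, and an integer $L\ge1$. Start a new *round* just before the $(L+1)$-th, $(2L+1)$-th, $\ldots$ read of an address in $B$. A *forgetful execution* differs from a real one in two ways:

1. At the start of every round except the first, the secret state is replaced by a uniformly random state.
2. Reads in $B$ are answered by a rule that depends only on the transcript so far and a seed $\omega$. Repeated reads of an address within one round receive the same answer.

Let $Q(y|\omega)$ be the probability that this execution produces $y$. Let $t(y)$ be the number of reads in $B$ recorded in $y$. Note that $y$ and $\omega$ determine all answers.

**Lemma 1.** *Fix $y$ and a distribution $\nu$ on $[d]^B$. Draw $\omega$ from a distribution that may depend on $y$. Suppose that, in each round of $y$, the answers have the same joint distribution as the corresponding coordinates of $\nu$. Then*
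$$\mathbb E_\omega\ln Q(y|\omega)\ge\mathbb E_{x_B\sim\nu}\ln p(y|x)-\frac{Mt(y)}L.$$

No consistency between rounds is required. In particular, the same $L$ independent samples can serve as the answers in every round. This already proves Theorem 2.

That proof loses about $\varepsilon^2$ per user, which is the information that a transcript may contain about each user separately. For Theorem 1, we must cancel this term.

### 5.2 Alignment

Fix $d'\in\{2,\ldots,d\}$, and let $u$ be uniform on $[d']$. Draw $X\sim u^n$ and its transcript $Y$. Independently, draw a uniformly random set $B\subseteq[n]$ of size $m$. Put $W=(B,X_{[n]\setminus B})$.

Let $\mu$ be the distribution of $X_B$ given $(Y,W)$. Let $q_s$ be its marginal at $s\in B$, and put $\bar q=\frac1m\sum_{s\in B}q_s$. Define
$$J_m=\frac1m\mathbb E\sum_{s\in B}D(q_s\|u),\qquad C_m=\frac1m\mathbb E\,D\Big(\mu\,\Big\|\prod_{s\in B}q_s\Big),\qquad A_m=\mathbb E\,D(\bar q\|u).$$
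Here $J_m$ measures information about one user, and $C_m$ measures dependence among users. We call $A_m$ the *alignment*.

**Lemma 2.**

1. *$J_m$ and $A_m$ are non-increasing in $m$.*
2. *$A_m\le J_m\le\frac{\varepsilon^2}8\min\{1,T/n\}$.*
3. *If $K\ge1$ and $2^K$ divides $m$, then $C_{m'}\le\varepsilon^2/(4K)$ for some $m'\in\{m/2,m/4,\ldots,m/2^K\}$.*

**Lemma 3.** *If the algorithm is $\alpha$-accurate and $4d'\alpha^2/\varepsilon^2\le m\le8d'\alpha^2/\varepsilon^2$, then $A_m\ge\varepsilon^2/(200\alpha^2)$.*

### 5.3 Bounding the Alignment

We give the predictor a list of samples from $\bar q$. Drawing user $s$ from $q_s$ costs $D(q_s\|u)$ without the list, but only about $D(q_s\|\bar q)$ with it. The total saving is
$$\sum_{s\in B}D(q_s\|u)-\sum_{s\in B}D(q_s\|\bar q)=mD(\bar q\|u).\tag{1}$$
Its expectation is $mA_m$. However, a list of length at most $m/2$ carries at most $mA_m/2$ nats about the transcript. The simulation errors must account for the difference, which gives our key lemma.

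**Lemma 4.** *For all integers $K,L\ge1$ with $K^2L\le m/2$,*
$$A_m\le\varepsilon\sqrt{2C_m}+\frac{38\varepsilon^2}{\sqrt K}+\frac{2MT}{nL}.$$

Choosing a scale with little dependence yields the following bound.

**Lemma 5.** *For every power of two $m\le n$ and every integer $K\ge1$,*
$$A_m\le\frac{40\varepsilon^2}{\sqrt K}+8K^22^K\frac{MT}{nm}.$$

Theorem 1 follows by comparing Lemmas 3 and 5.

## 6 A Matching FODP Algorithm

**Algorithm.** If $d\le\varepsilon n$, set $b=d$ and $\tau=1$, and let $h_1$ be the identity. Otherwise, use a count-min sketch [19], as in [2], with $b=\lceil\varepsilon n\rceil$ and $\tau=3$. Its hash functions $h_t:[d]\to[b]$ are public and independent, with collision probability at most $1/b$.

Let $w=\min\{b,\Theta(M/\log(nd))\}$.

> **Algorithm 1.** Split $[b]$ into $\lceil b/w\rceil$ intervals of length at most $w$. For each $t\in[\tau]$ and each interval:
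>
> 1. Create one protected counter for each bucket in the interval.
> 2. Read the database in batches of $w$ inputs. Add each hashed batch to the counters by oblivious sorting.
> 3. Publish a noisy value of each counter, and erase the counters.
>
> The estimate $\hat f_i$ is the minimum of the $\tau$ published values for item $i$, divided by $n$.

To sample the noise exactly, we mix a truncated geometric distribution with a uniform one, following Balcer and Vadhan [20].

**Theorem 3.** *Suppose that $\varepsilon n\ge1$ and $M\ge c'\log(nd)$, where $c'$ is a sufficiently large absolute constant. Algorithm 1 provides $\varepsilon$-FODP, is $21$-accurate, and uses at most $M$ protected bits, including scratch space. It makes*
$$T=O\left(n+\frac{n\min\{d,\varepsilon n\}\log(nd)}M\right)$$
*reads and has expected runtime $\tilde O(T)$.*

**Comparison with the Lower Bound.** Fix $\alpha\ge21$, and suppose that $d\le\varepsilon^2n$ or that $\varepsilon$ is constant. Under the hypotheses of Theorems 1 and 3, the optimal number of reads and the optimal runtime are both
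$$\tilde\Theta\left(n+\frac{n\min\{d,n\}}M\right).$$

## 7 Conclusion

We proved that public memory and adaptive re-reading cannot replace protected memory in fast frequency estimation with central-model accuracy under pure FODP.

Our lower bounds require $\delta=0$, because they evaluate $p(y|x)$ at databases for which $y$ is exponentially unlikely. They therefore do not cover the three shuffle algorithms of [2], whose FODP guarantees have $\delta>0$. Extending the trade-off to that case is the main open problem. It also remains to improve the dependence on $\alpha$ and to close the gap between $\varepsilon^2n$ and $\varepsilon n$ for large domains.

## A Proofs of Statements

### A.1 Proof of Lemma 1

Split $y$ into its rounds $y_1,\ldots,y_R$. Then $R-1\le t(y)/L$.

Let $g_1(x)$ be the probability of producing $y_1$ on database $x$. For $r\ge2$, let $\phi_r(\sigma,x)$ be the probability of producing $y_r$ from transcript $y_{<r}$ and secret state $\sigma$. Put
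$$g_r(x)=2^{-M}\sum_\sigma\phi_r(\sigma,x).$$

In a real execution, $\Pr[y_r\mid y_{<r},x]$ is a weighted average of the values $\phi_r(\sigma,x)$. It is therefore at most $2^Mg_r(x)$. Hence, for every $x$,
$$\sum_{r=1}^R\ln g_r(x)\ge\ln p(y|x)-\frac{Mt(y)}L.\tag{2}$$

Each $g_r$ depends on $x_B$ only through the addresses read in round $r$. Moreover, $Q(y|\omega)$ is the product of the $g_r$, each evaluated at the answers of its own round. By the hypothesis and linearity of expectation,
$$\mathbb E_\omega\ln Q(y|\omega)=\sum_r\mathbb E_{x_B\sim\nu}\ln g_r(x).$$
Now apply (2). ∎

### A.2 Proof of Theorem 2

**Input Distribution.** Set
$$\ell=\lfloor\min\{d,\varepsilon^2n\}/2\rfloor\ge8,\qquad k=\lfloor\varepsilon^{-2}\rfloor,\qquad m=2\ell k\le n,\qquad\gamma=9\alpha\varepsilon\le1.$$
For $v\in\{\pm1\}^\ell$, let $\theta_v$ give items $2j-1$ and $2j$ probabilities $(1+\gamma v_j)/(2\ell)$ and $(1-\gamma v_j)/(2\ell)$, respectively. Its KL divergence from the uniform distribution on $[2\ell]$ is at most $\gamma^2$.

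Form $\lfloor n/m\rfloor$ disjoint blocks of $m$ users. For each block, draw an independent uniform $v$ and then draw its inputs independently from $\theta_v$. Give item 1 to the remaining users.

Some block $B$ receives $T_B\le2Tm/n$ reads in expectation. Let $V$ be its sign vector, and let $W$ be the inputs outside $B$. Then $W$ is independent of $(V,X_B)$.

**Accuracy.** Given $V$, the difference between the counts of items $2j-1$ and $2j$ in $B$ has mean $2k\gamma V_j$ and variance at most $2k$. From $(Y,W)$, we can estimate this difference with root mean squared error at most $2\alpha/\varepsilon$.

The estimate therefore differs from $2k\gamma V_j$ by at most $2\alpha/\varepsilon+\sqrt{2k}\le3.42\alpha/\varepsilon$ in root mean square. Since $\varepsilon\le1/9$, we have $2k\gamma\ge17.7\alpha/\varepsilon$. Thus the sign of the estimate is wrong with probability at most $0.04$. Fano's inequality and independence of the $V_j$ give
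$$I(V;Y|W)\ge\ell/2.\tag{3}$$

**Prediction.** Let $Z_1,\ldots,Z_L$ be fresh samples from $\theta_V$. In each round of a forgetful execution, answer the $j$-th distinct address of $B$ with $Z_j$.

Given $(V,W,Y)$, Lemma 1 applies with $\nu=\theta_V^m$. By (F3),
$$\mathbb E_{x_B\sim\nu}\ln p(Y|x)\ge\ln\Pr[Y|V,W]-m\varepsilon^2/8.$$
Subtract $\ln\Pr[Y|W]$, take expectations, and apply (F2). We obtain
$$I(V;Y|W)-\frac{m\varepsilon^2}8-\frac{MT_B}L\le I(Y;Z|W)\le I(V;Z)\le L\gamma^2.\tag{4}$$

**Putting Together.** Choose $L=\lfloor\ell/(8\gamma^2)\rfloor\ge\ell/(16\gamma^2)$. Since $m\varepsilon^2/8\le\ell/4$, inequalities (3) and (4) give
$$MT_B\ge\frac{L\ell}8\ge\frac{\ell^2}{128\gamma^2}.$$
Also, $T_B\le4T\ell/(\varepsilon^2n)$. Therefore $MT\ge n\ell/(41472\alpha^2)$. The claim follows from $\ell\ge\frac49\min\{d,\varepsilon^2n\}$. ∎

### A.3 Proof of Lemma 2

**Part 1.** Let $B'$ be a uniformly random subset of $B$ of size $m'<m$. Let $q'_s$ and $\bar q'$ be the corresponding posteriors. For $s\in B'$, we have $\mathbb E[q'_s\mid Y,W,B']=q_s$. Averaging over $B'$ gives $\mathbb E[\bar q'\mid Y,W]=\bar q$. Convexity of $D(\cdot\|u)$ yields $J_{m'}\ge J_m$ and $A_{m'}\ge A_m$.

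**Part 2.** Convexity gives $A_m\le J_m$. By FODP and independence of the inputs,
$$q_s(i)\le e^\varepsilon q_s(j)\quad\text{and}\quad\bar q(i)\le e^\varepsilon\bar q(j)\qquad(i,j\in[d']).\tag{5}$$

Thus $F=\ln(q_s/u)$ takes values in an interval of length $\varepsilon$. For $u_\lambda\propto ue^{\lambda F}$,
$$D(q_s\|u)=\int_0^1\lambda\,\mathrm{Var}_{u_\lambda}(F)\,d\lambda\le\varepsilon^2/8.\tag{6}$$

If $Y$ contains no read of $s$, then $p(Y|x)$ does not depend on $x_s$, and $q_s=u$. A uniformly random address is read with probability at most $T/n$. This proves Part 2.

**Part 3.** Put $\bar J_m=\frac1m\sum_{j=1}^mJ_j$. Revealing $X_B$ in random order, the chain rule gives
$$\mathbb E\,D(\mu\|u^B)=I(X_B;Y|W)=m\bar J_m.$$
We also have
$$D(\mu\|u^B)=D\Big(\mu\,\Big\|\prod_sq_s\Big)+\sum_sD(q_s\|u).\tag{7}$$
Hence $C_m=\bar J_m-J_m$.

By Part 1, $\bar J_{2m'}\le(\bar J_{m'}+J_{m'})/2$. It follows that
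$$C_{m'}\le2(\bar J_{m'}-\bar J_{2m'}).$$
Summed over $m'=m/2,\ldots,m/2^K$, the right side telescopes to at most $\varepsilon^2/4$. ∎

### A.4 Proof of Lemma 3

Let $H\in\mathbb Z^{d'}$ be the histogram of $X_B$. Then $\mathbb E[H|Y,W]=m\bar q$.

Subtracting the known inputs from $n\hat f$ estimates $H$ with total mean squared error at most $d'\alpha^2/\varepsilon^2\le m/4$. The conditional mean does at least as well. The variance decomposition therefore gives
$$m^2\,\mathbb E\|\bar q-u\|_2^2=m(1-1/d')-\mathbb E\|H-m\bar q\|_2^2\ge m/4.$$

By (5), $\bar q/u\le e$. The second derivative of $z\ln z$ is at least $1/e$ on $(0,e]$, so $D(\bar q\|u)\ge\frac{d'}{2e}\|\bar q-u\|_2^2$. Hence
$$A_m\ge\frac{d'}{8em}\ge\frac{\varepsilon^2}{64e\alpha^2}\ge\frac{\varepsilon^2}{200\alpha^2}.\qquad∎$$

### A.5 Proof of Lemma 4

**The List.** Given $(Y,W)$, draw an array $Z$ with $KL$ rows and $K$ columns. Its entries are independent samples from $\bar q$. Then
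$$I(Y;Z|W)\le\mathbb E\,D\big(\bar q^{\,K^2L}\,\big\|\,u^{K^2L}\big)=K^2L\,A_m\le mA_m/2.\tag{8}$$

**The Predictor.** The predictor knows $(W,Z)$. For each $s\in B$, it draws a uniform row $j_s\in[KL]$ and a uniform column $\kappa_s\in[K]$. For each round $r$, it also draws a spare item $\xi_{r,s}\sim u$. All these choices are independent.

It then runs a forgetful execution. When $s\in B$ is first read in round $r$, it proceeds as follows:

1. Collect the rows of the addresses in $B$ read earlier in this round. There are fewer than $L$ of them.
2. Add the smallest other rows until the set has exactly $L$ elements.
3. If $j_s$ is in this set, call $s$ *blocked* in this round and answer $\xi_{r,s}$. Otherwise, answer $Z_{j_s,\kappa_s}$.

The seed is $\omega=(Z,j,\kappa,\xi)$. Let $Q(y|W,Z)$ be the average of $Q(y|\omega)$ over $(j,\kappa,\xi)$. This is a sub-probability distribution on transcripts. By (F2) and (8),
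$$\mathbb E\ln\frac{Q(Y|W,Z)}{\Pr[Y|W]}\le mA_m/2.\tag{9}$$

We now bound the left side from below. Fix $W$ and $Y=y$ until the last step.

**Reweighting the Columns.** Put $w_s=q_s/\bar q$. Let $\bar w_s$ be the average of $w_s$ over row $j_s$, and define
$$\pi_s(k)=\frac{w_s(Z_{j_s,k})}{K\bar w_s}\qquad(k\in[K]).$$
Let $\tilde q_s$ be the distribution of $Z_{j_s,\kappa_s}$ when the row entries are independent samples from $\bar q$ and $\kappa_s\sim\pi_s$.

Under $\bar q$, the function $w_s$ has mean 1. By (5), $\max w_s\le e^{2\varepsilon}\min w_s$. Consequently $w_s\ge e^{-2}$, and
$$\mathrm{Var}(w_s)\le(\max w_s-1)(1-\min w_s)\le\sinh^2\varepsilon\le2\varepsilon^2.$$
Thus $\bar w_s$ has mean 1 and variance at most $2\varepsilon^2/K$.

For a set $E$ of items, let $G\in[0,1]$ be the $\pi_s$-probability of selecting an entry in $E$. Then $\tilde q_s(E)=\mathbb E[G]$ and $q_s(E)=\mathbb E[\bar w_sG]$. Therefore
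$$\mathrm{TV}(\tilde q_s,q_s)\le\tfrac12\mathbb E|\bar w_s-1|\le\varepsilon/\sqrt K.\tag{10}$$

Next, we bound the cost of the reweighting. With $\mathrm{unif}$ denoting the uniform distribution on $[K]$,
$$\mathbb E\,D(\pi_s\|\mathrm{unif})=\mathbb E_{\tilde q_s}[\ln w_s]-\mathbb E\ln\bar w_s.$$
The values of $\ln w_s$ lie in an interval of length $2\varepsilon$. By (10), the first term is at most $D(q_s\|\bar q)+2\varepsilon^2/\sqrt K$. For the second term,
$$-\mathbb E\ln\bar w_s\le\mathbb E\Big[\frac1{\bar w_s}-1\Big]=\mathbb E\frac{(\bar w_s-1)^2}{\bar w_s}\le\frac{15\varepsilon^2}K.$$
Hence
$$\mathbb E\,D(\pi_s\|\mathrm{unif})\le D(q_s\|\bar q)+\frac{17\varepsilon^2}{\sqrt K}.\tag{11}$$

**The Answers in One Round.** Draw the seed as above, except that the $\kappa_s$ are drawn independently from the $\pi_s$, given $(Z,j)$.

Consider one round of $y$. Its addresses and their order are fixed, because $y$ is fixed. Given the rows of the earlier addresses in the round, each new address is blocked with probability exactly $L/(KL)=1/K$. The blocking indicators within the round are therefore independent.

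Now condition on all the row choices. The unblocked addresses use distinct rows, so their answers are independent with distributions $\tilde q_s$. The blocked addresses receive independent samples from $u$.

Thus the answers in every round have the corresponding marginal of the same product distribution,
$$\nu=\prod_{s\in B}\nu_s,\qquad\nu_s=(1-1/K)\,\tilde q_s+u/K.$$

For fixed $Z$, apply (F1) to the average over $(j,\kappa,\xi)$, using the reweighted columns. Then average over $Z$. Lemma 1 and (11) give
$$\mathbb E_Z\ln Q(y|W,Z)\ge\mathbb E_\nu\ln p(y|x)-\sum_sD(q_s\|\bar q)-\frac{17m\varepsilon^2}{\sqrt K}-\frac{Mt(y)}L.\tag{12}$$

**Returning to the Posterior.** By (6) and Pinsker's inequality, $\mathrm{TV}(q_s,u)\le\varepsilon/4$. Together with (10), this gives $\mathrm{TV}(\nu_s,q_s)\le2\varepsilon/\sqrt K$.

Put $\Delta=D(\mu\|\prod_sq_s)$. By (F4), we can couple $\mu$ and $\nu$ at expected Hamming distance at most $\sqrt{m\Delta/2}+2m\varepsilon/\sqrt K$. Since $\ln p(y|\cdot)$ is $\varepsilon$-Lipschitz,
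$$\mathbb E_\nu\ln p(y|x)\ge\mathbb E_\mu\ln p(y|x)-\varepsilon\sqrt{m\Delta/2}-\frac{2m\varepsilon^2}{\sqrt K}.\tag{13}$$

Bayes' rule and (7) give
$$\mathbb E_\mu\ln p(y|x)-\ln\Pr[y|W]=D(\mu\|u^B)\ge\sum_sD(q_s\|u).\tag{14}$$

**Putting Together.** Combine (12)–(14) with (1), and average over $(Y,W)$. We have $\mathbb E\Delta=mC_m$. We also have $\mathbb E\,t(Y)\le Tm/n$, because $B$ is independent of the real execution. By Jensen's inequality,
$$\mathbb E\ln\frac{Q(Y|W,Z)}{\Pr[Y|W]}\ge m\left(A_m-\varepsilon\sqrt{C_m/2}-\frac{19\varepsilon^2}{\sqrt K}-\frac{MT}{nL}\right).$$
Comparing this with (9) proves the lemma. ∎

### A.6 Proof of Lemma 5

If $m<2K^22^K$, the claim follows from $A_m\le T/n$ and $M\ge1$.

Otherwise, take $m'$ from Part 3 of Lemma 2. Then $m'\ge m/2^K\ge2K^2$. Set $L=\lfloor m'/(2K^2)\rfloor\ge m'/(4K^2)$. Part 1 of Lemma 2 and Lemma 4 give
$$A_m\le A_{m'}\le\frac{\varepsilon^2}{\sqrt{2K}}+\frac{38\varepsilon^2}{\sqrt K}+\frac{8K^2MT}{nm'}.$$
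The claim follows from $m'\ge m/2^K$. ∎

### A.7 Proof of Theorem 1

Put $d'=\min\{d,\lfloor\varepsilon^2n/(8\alpha^2)\rfloor\}$. By the hypothesis,
$$d'\ge2\qquad\text{and}\qquad d'\ge\frac{\min\{d,\varepsilon^2n\}}{16\alpha^2}.$$
Choose a power of two $m\in[4d'\alpha^2/\varepsilon^2,\,8d'\alpha^2/\varepsilon^2]$. Then $m\le n$, and Lemma 3 gives $A_m\ge\varepsilon^2/(200\alpha^2)$.

Apply Lemma 5 with $K=\lceil(16000\alpha^2)^2\rceil$. Its first term is at most $\varepsilon^2/(400\alpha^2)$, so
$$MT\ge\frac{nm\varepsilon^2}{3200\,\alpha^2K^22^K}\ge\frac{nd'}{800K^22^K}.$$

Part 2 of Lemma 2 also gives $T\ge n/(25\alpha^2)$. Since $K=O(\alpha^4)$, averaging the two lower bounds on $T$ proves the theorem. ∎

### A.8 Proof of Theorem 3

We use the fully oblivious primitives assumed in [2]: arithmetic, comparisons, swaps, and uniform random integers.

**Counting.** Store the counters as (bucket, count) records. Convert each input of a batch into $(h_t(x_s),1)$ if its bucket lies in the current interval, and into a blank record otherwise.

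Sort the at most $2w$ records with Batcher's network [21]. In one scan, move the sum for each bucket into its last record and blank the others. A second sort returns the counters to the front.

This takes $O(w\log(nd))$ bits and $O(\log^2(2w))$ operations per read. The number of reads is $\tau n\lceil b/w\rceil$, as claimed.

**Noise.** Let $k=\lceil6/\varepsilon\rceil$ and $\rho=k/(k+1)$. Let $r$ be the least positive integer such that
$$\rho^r\le\frac1{k(n+2r+1)^3}.$$
Then $r=O(k\log(kn))$. Put $\Omega=\{-r,\ldots,n+r\}$ and $\gamma=|\Omega|^{-2}$.

For a counter with value $a$, draw $z\in\mathbb Z$ with probability $\rho^{|z|}/(2k+1)$. If $|z|>r$, or if an independent event of probability $\gamma$ occurs, publish a uniform element of $\Omega$. Otherwise, publish $a+z$.

To sample this, decide whether $z=0$, draw a sign, and toss exactly $r$ coins of bias $\rho$. These coins determine $|z|$ or show that $|z|>r$. Over all counters, the expected time is $O(\tau br)=\tilde O(n)$.

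**FODP.** The probability of publishing $o\in\Omega$ is
$$(1-\gamma)\frac{\rho^{|o-a|}}{2k+1}\mathbf 1[|o-a|\le r]+\frac{\gamma'}{|\Omega|},$$
where $\gamma'\in[\gamma,2\gamma]$ does not depend on $a$.

Changing $a$ by one changes this probability by a factor of at most $1+1/k$. At the truncation boundary, this follows from $\rho^r\le\gamma/(k|\Omega|)$.

Replacing one input changes at most six counters, each by one. The output is therefore $\varepsilon$-DP. The traces are independent of the database and the output, so the algorithm provides $\varepsilon$-FODP.

**Accuracy.** Fix an item $i$. Let $\chi_t\ge0$ be the count from other items in its $t$-th bucket, and let $\zeta_t$ be the noise in that bucket. Then
$$n|\hat f_i-f_i|\le\min_t\chi_t+\max_t|\zeta_t|.$$

For the identity map, $\chi_1=0$. Otherwise, Markov's inequality and independence give $\Pr[\min_t\chi_t>\lambda]\le(n/(b\lambda))^3$. Integrating,
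$$\mathbb E(\min_t\chi_t)^2\le3(n/b)^2\le3/\varepsilon^2.$$

Finally, $\mathbb E\zeta_t^2\le2k(k+1)+\gamma'|\Omega|^2\le114/\varepsilon^2$. The root mean squared error is thus at most $(\sqrt3+\sqrt{342})/(\varepsilon n)\le21/(\varepsilon n)$. ∎
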